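\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bd}{\mathbf{d}}
\begin{document}
\title{Fundamental Limits of Coded Caching: The Exact Tradeoff for
$M\ge K-2$ with Distinct Requests and Linear Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the $(K,K)$ cache network in which the users request distinct files,
Vijith Kumar, Rai and Jacob determined the rate memory tradeoff for
$M\ge K-1-1/K$. In this paper the tradeoff is determined for $M\ge K-2$ and
every $K\ge3$, when the placement is linear and the delivery is arbitrary.
The new segment is $KM+(K-1)^2R=K^2-2$. For unrestricted schemes, the same
segment is shown to be optimal at $M=K-2$ and within $6/(K(K-1)^3)$ of
optimal throughout. Both results extend to $(N,K)$ networks with
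$(K+1)/2<N\le K$ in which every file is requested. For linear placements that
are invariant under permutations of the files, the tradeoff of the $(K,K)$
network with distinct requests is determined for all $M\ge\sqrt{2K}$.
\end{abstract}

\section{Introduction}
Coded caching originates in the work of Maddah-Ali and Niesen \cite{MN} on
the $(N,K)$ cache network. A server holds independent, uniformly distributed
files $W_1,\dots,W_N$ of $F$ bits each and reaches $K$ users over a shared
link. In the placement phase, user $k$ stores a function $Z_k$ of the files,
of at most $MF$ bits. In the delivery phase, a demand $\bd=(d_1,\dots,d_K)$
is revealed and the server broadcasts a function $X_\bd$ of the files, of at
most $RF$ bits. User $k$ must recover $W_{d_k}$ from $(Z_k,X_\bd)$ without
error. A pair $(M,R)$ is achievable if it is a limit of pairs for which such
a scheme exists.

As in \cite{VRJ19,VRJ21,Shao}, we consider the demands in which every file
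is requested. For $N=K$ these are the demands with distinct requests. The
least achievable rate is denoted by $R^*(M)$. Three classes of schemes will
appear.
\begin{itemize}
\item The placement is \emph{linear} if the files are vectors over a finite
field and each $Z_k$ is a linear function of $W=(W_1,\dots,W_N)$. The
delivery and the decoders are arbitrary. The least rate in this class is
$R^*_{\rm lin}(M)$.
\item A linear placement is \emph{file symmetric} if the kernel of each map
$W\mapsto Z_k$ is invariant under permutations of the $N$ files.
\item The delivery is \emph{additive} if $X_\bd=\sum_k\phi_{k,d_k}(W_{d_k})$
for some functions $\phi_{k,n}$ with values in an abelian group. The
placement is arbitrary.
\end{itemize}
For $N=K$, the schemes of \cite{MN,VRJ19} belong to all three classes.

The tradeoff under uncoded placement was found in \cite{WTP,YMA18}. Coded
placement does better, and it gives the exact tradeoff for very small caches
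\cite{CFL,GV}. For large caches, Vijith Kumar, Rai and Jacob \cite{VRJ19}
achieved the pair $(K-1-\frac1K,\frac1{K-1})$ in the $(K,K)$ network and
determined $R^*(M)$ to its right. In \cite{VRJ21} they extended this to
$(K+1)/2\le N\le K$, proving that
\begin{equation}\label{eq:l1}
R^*(M)=\ell_1(M):=\frac{K(N-M)-1}{K(N-1)}\quad\text{for}\quad
M_1:=N-\frac{KN-1}{K(K-1)}\le M\le\frac{N(K-1)}{K}.
\end{equation}
For larger $M$ the tradeoff is $1-M/N$ \cite{MN}. Shao et al.\ \cite{Shao}
obtained a family of further coded placement points. In the $(3,3)$ network,
Tian \cite{Tian15,Tian18} computed outer bounds, and Cao and Xu \cite{CX}
used common information \cite{HRSV} to settle the linear tradeoff when all
demands are allowed. When all demands are allowed, Theorem~4 of Yu et al.\
\cite{YMA19} also shows that uncoded placement is optimal for
$M\ge N(K-2)/K$, if $N,K\ge3$. That bound fails for the demands considered
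here, since the pair of \cite{VRJ19} lies below it. These results and ours
are compared in TABLE~\ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|l|l|}
\hline
Work & Cache size & Schemes & Tradeoff\\ \hline
Wan et al.\ \cite{WTP}, Yu et al.\ \cite{YMA18} & $[0,K]$ & uncoded placement & exact\\ \hline
Chen et al.\ \cite{CFL}, G\'omez-Vilardeb\'o \cite{GV} & $[0,\frac1{K-1}]$ & all & exact\\ \hline
Maddah-Ali and Niesen \cite{MN} & $[K-1,K]$ & all & exact\\ \hline
Vijith Kumar et al.\ \cite{VRJ19} & $[K-1-\frac1K,K-1]$ & all & exact\\ \hline
Theorems \ref{th:lin} and \ref{th:add} & $[K-2,K]$ & linear placement or additive delivery & exact\\ \hline
Theorem \ref{th:all} & $[K-2,K-1-\frac1K]$ & all & within $6/(K(K-1)^3)$\\ \hline
Theorem \ref{th:sym} & $[\sqrt{2K},K]$ & file symmetric linear placement & exact\\ \hline
\end{tabular}
\caption{The $(K,K)$ cache network with distinct requests.}
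\label{tab}
\end{table}

This paper treats cache sizes below $M_1$. Unless stated otherwise, we assume
that $K\ge3$ and $(K+1)/2<N\le K$, so that $N\ge3$. Put
\begin{equation}\label{eq:l2}
M_2=\frac{N(K-2)}{K},\qquad
\ell_2(M)=\frac{K(N-M)-\frac{2(N-1)}{K-1}}{N(K-2)+1}.
\end{equation}
We prove that $R^*_{\rm lin}=\ell_2$ on $[M_2,M_1]$. For $N=K$, this adds an
interval of length $1-1/K$ to the interval of length $1/K$ settled in
\cite{VRJ19}. For unrestricted schemes we do not obtain equality in the
interior of this interval. We do obtain it at $M_2$, and we close all but a
fraction $6/((K-1)^2+6)$ of the gap between $\ell_1$ and $\ell_2$. Finally,
for file symmetric placement we determine the subsequent segments as well.
All our contributions are lower bounds; the matching schemes are known.

Section II illustrates the main argument on the $(3,3)$ network, and Section
III recalls the schemes. Section IV contains the lower bound for linear
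placement. Sections V and VI treat arbitrary and file symmetric placement,
and Section VII concludes. We write $[m]=\{1,\dots,m\}$ and
$W_S=(W_n)_{n\in S}$. Entropies and dimensions are normalized so that one
file has size $1$.

\section{The $(3,3)$ Cache Network}
With three files and three users, the pairs $(1,1)$ and $(5/3,1/2)$ are
achievable \cite{MN,VRJ19}. Memory sharing gives the line $3M+4R=7$. Between
these pairs, the known outer bounds \cite{Tian15,Shao} are
\[
M+R\ge2,\qquad 12M+18R\ge29.
\]
They meet at $(7/6,5/6)$, which lies below that line. We outline how the gap
closes for linear placement. Each step is proved in Section IV.

Consider a scheme that has been symmetrized over users and files, and put
\[
a=H(W_1|Z_k),\quad u_1=H(W_1|Z_k,W_2,W_3),\quad u_2=H(W_1,W_2|Z_k,W_3),
\quad\delta=R-a.
\]
A broadcast gives at most $\delta$ new information to a user who already
knows the file it requests. Let $U_k$ be the space of libraries with $W_3=0$
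on which $Z_k$ vanishes. Let $A_k$ and $B_k$ be its subspaces supported on
the first and on the second file. Then $\dim U_k=u_2$ and
$\dim A_k=\dim B_k=u_1$. Let $\pi_m$ be the dimension of a sum of $m$ of the
$A_k$, or equally of $m$ of the $B_k$.

Start with $A_1+A_2+A_3+B_1+B_2$, which has dimension $\pi_3+\pi_2$. The
demand $(1,3,2)$ shows that adding $U_1$ raises the dimension by at least
\[
u_2-2\delta-\pi_1-(\pi_3-\pi_2).
\]
The demand $(3,1,2)$ shows that adding $U_2$ then raises it by at least
\[
u_2-2\delta-2(\pi_2-\pi_1).
\]
The resulting space is supported on two files. In the total, $\pi_2$ and
$\pi_3$ cancel, and since $\pi_1=u_1$ we are left with
$2u_2+u_1\le2+4\delta$. Now $3-M$ is at most $u_2+a$ and at most $u_1+2a$.
Therefore
\[
3(3-M)\le2u_2+u_1+4a\le2+4R,
\]
which is $3M+4R\ge7$. In particular, no linear placement achieves
$(7/6,5/6)$.

\section{The Coding Schemes}
We use two families of memory rate pairs,
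\[
P_j=\Big(N-\frac{jN}{K},\ \frac{j}{K-j+1}\Big),\qquad
C_j=\Big(N-\frac{j(KN-1)}{K(K-1)},\ \frac{j}{K-j}\Big).
\]
The pairs $P_j$, $0\le j\le K$, are those of \cite{MN}. There each user
stores the same coordinates of every file, and the delivery is additive. The
pair $C_1$ is that of \cite{VRJ19,VRJ21}, and the general family is due to
Shao et al.\ \cite{Shao}. We include a short construction of $C_j$, for
$1\le j\le K-2$, because we need to know which classes it belongs to.

Work over $\F_4$. Fix a user $i$ and let $J=[K]\setminus\{i\}$. Each file
consists of symbols $W_{n,T}$, indexed by the $j$-subsets $T$ of $J$. A user
$k\in J$ stores all $W_{n,T}$ with $k\notin T$, which is $N\binom{K-2}{j}$
symbols. User $i$ stores a basis for the functions
\[
\sum_{l\in S}W_{n,S\setminus\{l\}}\quad(n\in[N],\ S\subseteq J,\ |S|=j+1),
\qquad\sum_{n\in[N]}W_{n,T}\quad(T\subseteq J,\ |T|=j).
\]
Those for which $S$ or $T$ contains a fixed element of $J$ span the rest. So
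user $i$ needs at most $N\binom{K-2}{j}+\binom{K-2}{j-1}$ symbols.

Given $\bd$, choose nonzero coefficients $c_k$, $k\in J$, such that
$\sum_{k\in J:\,d_k=n}c_k$ equals $1$ for $n\ne d_i$ and differs from $1$ for
$n=d_i$. This is possible because every file is requested, and each nonzero
element of $\F_4$ is a sum of any positive number of nonzero elements. For
each $(j-1)$-subset $T'$ of $J$ the server sends
\[
X_{T'}=\sum_{k\in J\setminus T'}c_kW_{d_k,T'\cup\{k\}}.
\]

A user $k\in T$ obtains $W_{d_k,T}$ from $X_{T\setminus\{k\}}$, whose other
terms are in its cache. User $i$ computes
\[
\sum_{l\in T}X_{T\setminus\{l\}}
+\sum_{k\in J\setminus T}c_k\sum_{l\in T\cup\{k\}}
W_{d_k,(T\cup\{k\})\setminus\{l\}}=\sum_{k\in J}c_kW_{d_k,T}.
\]
Adding $\sum_nW_{n,T}$ leaves a nonzero multiple of $W_{d_i,T}$.

Share the files equally among the $K$ choices of $i$. The rate is
$\binom{K-1}{j-1}/\binom{K-1}{j}=j/(K-j)$, and the cache size is
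$N\frac{K-1-j}{K-1}+\frac{j}{K(K-1)}$. This is the pair $C_j$. When $N=K$ all
$c_k$ equal $1$, so the delivery is additive. Memory sharing now gives the
following.

\begin{theorem}[\cite{MN,VRJ19,VRJ21,Shao}]\label{th:ach}
All convex combinations of $P_0,\dots,P_K$ and $C_1,\dots,C_{K-2}$ are
achievable with file symmetric linear placement. When $N=K$, the delivery can
also be taken additive.
\end{theorem}

\section{A New Lower Bound}
Following \cite{Tian18}, we replace a given scheme by $N!\,K!$ copies of it,
run on separate parts of the files, one for each relabelling of files and
users. This preserves $(M,R)$ and membership in each of the three classes.
The quantities
\[
a=H(W_n|Z_k),\qquad u_m=H(W_S|Z_k,W_{[N]\setminus S})\quad(|S|=m)
\]
then do not depend on $k$, $n$ or $S$. Put $\delta=R-a$. We have
\begin{align}
H(X_\bd|Z_k,W_{d_k})&=H(X_\bd|Z_k)-a\le\delta,\label{eq:delta}\\
N-M&\le H(W|Z_k)\le u_m+(N-m)a\qquad(0\le m\le N),\label{eq:mem}
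\end{align}
where \eqref{eq:delta} holds because user $k$ decodes $W_{d_k}$, and
\eqref{eq:mem} follows from the chain rule. In particular $\delta\ge0$ and
$R\ge a\ge1-M/N$.

The first lemma adapts the telescoping argument behind
\cite[Theorem~4]{YMA19} to our demands. Its case $s=1$ is closely related to
the converses in \cite{VRJ19,VRJ21}.

\begin{lemma}\label{lem:chain}
Let $2\le N\le K$, and consider any scheme in which $a$ and the $u_m$ do not
depend on the labels of users and files. For $1\le s\le N-1$,
\[
(K-s)u_s+\sum_{m=1}^su_m\le\binom{s+1}2+\binom{K-s+1}2\delta.
\]
\end{lemma}

\begin{proof}
All entropies in this proof are conditioned on $W_{s+1},\dots,W_N$. For
$t\in[K-s]$, let $Y_t$ be the broadcast for a demand in which user $t+s-l$
requests $W_l$ for each $l\in[s]$, while the other $K-s$ users request the
files $W_{s+1},\dots,W_N$, each at least once. Let $Y_{K-s+1}=W_{[s]}$.

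Fix a user $k$ and put $m=\min\{k,s\}$ and $\tau=\min\{k,K-s+1\}$. Given
$W_{[s-m]}$, this user recovers $W_{[s]}$ from $Y_1,\dots,Y_\tau$. Hence
\[
u_m\le\sum_{t=1}^{\tau}H(Y_t|Y_{[t-1]},Z_k,W_{[s-m]}).
\]
If $t\le k-s$, user $k$ requests a conditioned file in $Y_t$, so the term is
at most $\delta$ by \eqref{eq:delta}. Otherwise $t=k-s+l$ for some $l\in[s]$.
Each of $W_1,\dots,W_{l-1}$ is then either given or decodable from an earlier
broadcast, so the term is at most $H(Y_t|Y_{[t-1]},W_{[l-1]})$.

Now sum over $k$. There are $\binom{K-s+1}2$ terms of the first kind. Among
those of the second kind, each pair $(t,l)$ occurs once. For fixed $l$ they
add up to at most $H(W_{[s]}|W_{[l-1]})=s-l+1$. Summing over $l$ completes
the proof.
\end{proof}

For distinct users $i,j$, fix a demand in which $i$ requests $W_1$, $j$
requests $W_2$, and the other users request $W_3,\dots,W_N$, each at least
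once. Denote its broadcast by $X_{ij}$.

For the next three lemmas the placement is linear. Let $V_n$ be the space of
libraries supported on file $n$, and define
\[
U_k=\ker Z_k\cap(V_1+V_2),\qquad A_k=U_k\cap V_1,\qquad B_k=U_k\cap V_2.
\]
Thus $\dim U_k=u_2$ and $\dim A_k=\dim B_k=u_1$. Each of these spaces is a
direct sum over the relabelled copies of the scheme. Consequently
\[
\pi_m=\dim\sum_{k\in J}A_k=\dim\sum_{k\in J}B_k\qquad(|J|=m)
\]
depends only on $m$, with $\pi_0=0$ and $\pi_1=u_1$. Put $E_k=U_k$ for $k<K$
and $E_K=A_K$, and write $E_J=\sum_{k\in J}E_k$. Let $\alpha$ be the
projection onto $V_1$.

The broadcasts need not be linear. We measure their dependence on a space $S$
of libraries by
\[
h_i(S)=H(X_{iK}\,|\,W+S),\qquad i\in[K-1],
\]
where $W+S$ is the coset of $S$ that contains $W$.

\begin{lemma}\label{lem:h}
The function $h_i$ is nonnegative and nondecreasing, and it has the following
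properties.
\begin{enumerate}
\item[(i)] $h_i(S+T)+h_i(S\cap T)\le h_i(S)+h_i(T)$.
\item[(ii)] $h_i(E_J)\le|J|\delta$ if $i\notin J$.
\item[(iii)] $h_i(S)\ge\dim\alpha(S)$ if $S\subseteq U_i$, and
$h_i(S)=\dim S$ if $S\subseteq A_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=X_{iK}$. If $S\subseteq T$, then $W+S$ determines $W+T$, which gives
monotonicity.

For arbitrary $S$ and $T$, each of $W+S$ and $W+T$ determines $W+(S+T)$, and
together they determine $W+(S\cap T)$. By submodularity of entropy,
\[
H(X,W+S)+H(X,W+T)\ge H(X,W+(S+T))+H(X,W+(S\cap T)).
\]
Without $X$ this is an equality, because $H(W+S)=N-\dim S$. Subtracting gives
(i).

For $k\ne i$, the coset $W+E_k$ determines $Z_k$ and the file that user $k$
requests. So $h_i(E_k)\le\delta$ by \eqref{eq:delta}. Together with (i) and
$h_i(\{0\})=0$, this gives (ii).

If $S\subseteq U_i$, then $W+S$ determines $Z_i$, and $(X,Z_i)$ determines
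$W_1$. Hence $h_i(S)\ge H(W_1|W+S)=\dim\alpha(S)$. Also
$h_i(S)\le H(W|W+S)=\dim S$, and $\alpha$ is injective on $A_i$. This gives
(iii).
\end{proof}

The key step treats the users before $i$ and the users after $i$ separately.

\begin{lemma}\label{lem:key}
For $i\in[K-1]$ and $E=E_{[K]\setminus\{i\}}$,
\[
\dim\big(U_i\cap(A_i+B_i+E)\big)\le(K-1)\delta+(\pi_i-\pi_{i-1})
+(\pi_{K-i+1}-\pi_{K-i}).
\]
\end{lemma}

\begin{proof}
Let $J$ be a set of $m$ users not containing $i$. We have
\begin{align*}
h_i(A_i+E_J)&\overset{(a)}{\le}h_i(E_J)+h_i(A_i)-h_i(A_i\cap E_J)\\
&\overset{(b)}{\le}m\delta+\dim A_i-\dim\Big(A_i\cap\sum_{k\in J}A_k\Big)
=m\delta+\pi_{m+1}-\pi_m,
\end{align*}
where $(a)$ is Lemma~\ref{lem:h}(i), and $(b)$ uses (ii), (iii) and
$A_k\subseteq E_k$.

Let $S=U_i\cap(A_i+E)$, $J=[i-1]$ and $J'=[K]\setminus[i]$. Then
\begin{align*}
\dim\big(U_i\cap(A_i+B_i+E)\big)&\overset{(c)}{=}\dim(B_i+S)
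\overset{(d)}{=}u_1+\dim\alpha(S)\\
&\overset{(e)}{\le}h_i(A_i)+h_i(A_i+E)\\
&\overset{(f)}{\le}h_i(A_i+E_J)+h_i(A_i+E_{J'}).
\end{align*}
Here $(c)$ holds because $B_i\subseteq U_i$, and $(d)$ holds because $B_i$ is
the kernel of $\alpha$ on $U_i$. Step $(e)$ follows from (iii) and
monotonicity. Step $(f)$ follows from (i) and monotonicity, since the two
spaces on the right have sum $A_i+E$ and both contain $A_i$. It remains to
apply the first bound with $m=i-1$ and with $m=K-i$.
\end{proof}

\begin{lemma}\label{lem:lin}
With linear placement, $(K-1)u_2+u_1\le2+(K-1)^2\delta$.
\end{lemma}

\begin{proof}
Let $D_0=\sum_{k=1}^KA_k+\sum_{k=1}^{K-1}B_k$, and let $D_i=D_{i-1}+U_i$ for
$i\in[K-1]$. Since $V_1\cap V_2=\{0\}$, we have $\dim D_0=\pi_K+\pi_{K-1}$.
Moreover $D_{i-1}\subseteq A_i+B_i+E_{[K]\setminus\{i\}}$ and
$D_{K-1}\subseteq V_1+V_2$. Therefore
\begin{align*}
2\ge\dim D_{K-1}&=\pi_K+\pi_{K-1}
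+\sum_{i=1}^{K-1}\big(u_2-\dim(U_i\cap D_{i-1})\big)\\
&\overset{(a)}{\ge}\pi_K+\pi_{K-1}+(K-1)u_2-(K-1)^2\delta
-\pi_{K-1}-(\pi_K-\pi_1)\\
&=(K-1)u_2+u_1-(K-1)^2\delta,
\end{align*}
where $(a)$ follows from Lemma~\ref{lem:key}, in which both differences
telescope.
\end{proof}

Combining Lemmas \ref{lem:chain} and \ref{lem:lin} eliminates $\delta$.

\begin{theorem}\label{th:bound}
Let $K\ge3$ and $(K+1)/2<N\le K$. Every pair achievable with linear placement
satisfies
\[
KM+\big(N(K-2)+1\big)R\ge KN-\frac{2(N-1)}{K-1}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=\frac{2N-K-1}{K-1}\in(0,1]$, so that
\begin{equation}\label{eq:lam}
K(N-1)=(1+\lambda)\binom K2,\qquad K(K-N)=(1-\lambda)\binom K2.
\end{equation}
Lemma~\ref{lem:chain} with $s=1$ gives $Ku_1\le1+\binom K2\delta$. By
\eqref{eq:mem} and $a=R-\delta$, every scheme therefore satisfies
\begin{equation}\label{eq:E1}
K(N-M)\le1+K(N-1)R-\lambda\binom K2\delta.
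\end{equation}
For later use, suppose more generally that for some constant $\kappa$,
\begin{equation}\label{eq:kappa}
(K-1)u_2+u_1\le2+\big((K-1)^2+\kappa\big)\delta.
\end{equation}
Using \eqref{eq:mem} once with $m=1$ and $K-1$ times with $m=2$, we get
\begin{align}
K(N-M)&\le(K-1)u_2+u_1+\big(K(N-2)+1\big)(R-\delta)\notag\\
&\le2+\big(K(N-2)+1\big)R+\Big((1-\lambda)\binom K2+\kappa\Big)\delta.
\label{eq:E2}
\end{align}
Adding \eqref{eq:E1} and \eqref{eq:E2} with weights $1-\lambda$ and $\lambda$
gives
\begin{equation}\label{eq:E3}
K(N-M)\le\frac{2(N-1)}{K-1}+\big(N(K-2)+1\big)R+\kappa\lambda\delta.
\end{equation}
For linear placement, Lemma~\ref{lem:lin} allows $\kappa=0$.
\end{proof}

Theorem~\ref{th:bound} says that $R\ge\ell_2(M)$, and \eqref{eq:E1} recovers
the known bound $R\ge\ell_1(M)$. The line $\ell_2$ passes through $P_2$ and
$C_1$, the line $\ell_1$ through $C_1$ and $P_1$, and the line $1-M/N$
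through $P_1$ and $P_0$. All three segments are achievable by
Theorem~\ref{th:ach}. We have proved the main result.

\begin{theorem}\label{th:lin}
Let $K\ge3$ and $(K+1)/2<N\le K$, with every file requested. For
$N(K-2)/K\le M\le N$,
\[
R^*_{\rm lin}(M)=\max\Big\{\ell_2(M),\ \ell_1(M),\ 1-\frac MN\Big\}.
\]
In particular, for the $(K,K)$ cache network with distinct requests and
$K-2\le M\le K$,
\[
R^*_{\rm lin}(M)=\max\Big\{\frac{K^2-2-KM}{(K-1)^2},\
\frac{K+1}K-\frac M{K-1},\ 1-\frac MK\Big\}.
\]
\end{theorem}

\section{A Lower Bound for Arbitrary Placement}
Linearity entered Theorem~\ref{th:bound} only through Lemma~\ref{lem:lin}.
Without it, the coefficient $(K-1)^2$ in that lemma increases by at most $3$.

\begin{lemma}\label{lem:all}
Every symmetrized scheme satisfies \eqref{eq:kappa} with $\kappa=3$, and with
$\kappa=0$ if the delivery is additive. Every such scheme also satisfies
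\begin{equation}\label{eq:end}
(K-1)u_2\le2+(K-1)(K-2)\delta.
\end{equation}
\end{lemma}

\begin{proof}
All entropies in this proof are conditioned on $W_3,\dots,W_N$. Consider the
following broadcasts $Y_1,\dots,Y_{2K-1}$, each assigned to one user.
\[
\begin{array}{c|ccccc|ccccc}
Y_t&X_{13}&X_{12}&X_{32}&X_{31}&X_{21}&X_{41}&X_{14}&\cdots&X_{K1}&X_{1K}\\
\hline
\text{user}&1&2&3&1&2&4&4&\cdots&K&K
\end{array}
\]
For $K=3$ only the first five occur. Let $Z_3'=(Z_3,W_2)$, and let $Z_k'=Z_k$
for $k\ne3$. From $Z_k'$ and $Y_1,\dots,Y_{\tau_k}$, user $k$ recovers both
$W_1$ and $W_2$, where $\tau_3=3$, $\tau_1=4$, $\tau_2=5$, and $\tau_k=2k-1$
for $k\ge4$. Hence
\[
(K-1)u_2+u_1\le\sum_{k=1}^K\sum_{t=1}^{\tau_k}H(Y_t|Y_{[t-1]},Z_k').
\]
When $Y_t$ is assigned to $k$, bound the term by $H(Y_t|Y_{[t-1]})$. These
bounds add up to at most $H(W_1,W_2)=2$.

In every other term, the file that user $k$ requests in $Y_t$ is determined
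by the conditioning. It is one of $W_3,\dots,W_N$ except in three cases. User
3 requests $W_2$ in $Y_1$, and $W_2$ is part of $Z_3'$. User 1 requests $W_1$
in $Y_2$, and has decoded it from $Y_1$. User 2 requests $W_2$ in $Y_3$, and
has decoded it from $Y_2$. By \eqref{eq:delta}, each unassigned term is thus
at most $\delta$. The number of such terms is
\[
2+2+3+\sum_{k=4}^K(2k-3)=(K-1)^2+3.
\]

If the delivery is additive, then under the conditioning $X_{ij}$ is
equivalent to $\phi_{i,1}(W_1)+\phi_{j,2}(W_2)$. It follows that
\[
H(X_{12}|X_{13},W_2)=H(X_{32}|X_{12},W_1)=H(X_{31}|X_{32},W_2)=0.
\]
So the three unassigned terms with $(k,t)=(3,2),(1,3),(2,4)$ vanish, and we
may take $\kappa=0$.

For \eqref{eq:end}, apply the same argument to the caches $Z_1,\dots,Z_{K-1}$
and the sequence $X_{1K},X_{K1},\dots,X_{K-1,K},X_{K,K-1}$. Assign $X_{kK}$
and $X_{Kk}$ to user $k$. This user has $2(k-1)$ unassigned terms, and these
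numbers add up to $(K-1)(K-2)$.
\end{proof}

\begin{theorem}\label{th:all}
Let $K\ge3$ and $(K+1)/2<N\le K$, with every file requested and no
restriction on the scheme. Then $R^*(M_2)=2/(K-1)$, and for
$M_2\le M\le M_1$,
\[
\frac{(K-1)^2\ell_2(M)+6\,\ell_1(M)}{(K-1)^2+6}\le R^*(M)\le\ell_2(M).
\]
The two bounds differ by less than $6/(K(K-1)^3)$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:ach}. For the lower bound,
\eqref{eq:E3} with $\kappa=3$ and then \eqref{eq:E1} give
\[
\big(N(K-2)+1\big)(\ell_2-R)\le3\lambda\delta\le\frac{6(N-1)}{K-1}(R-\ell_1).
\]
Since $N(K-2)+1\ge(N-1)(K-1)$ and $R\ge\ell_1$, this implies
$(K-1)^2(\ell_2-R)\le6(R-\ell_1)$, which is the stated bound. The affine
function $\ell_2-\ell_1$ vanishes at $M_1$, and at $M_2$ it equals
\[
\frac{2N-K-1}{K(K-1)(N-1)}\le\frac1{K(K-1)}.
\]
This gives the estimate of the gap.

Finally, \eqref{eq:end} and \eqref{eq:mem} give
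\[
N-M+(K-N)a\le\frac2{K-1}+(K-2)R.
\]
As $a\ge1-M/N$, the left side is at least $K(1-M/N)$. This equals $2$ at
$M=M_2$, so $R^*(M_2)\ge2/(K-1)=\ell_2(M_2)$.
\end{proof}

The lower bound passes through $C_1$ and is strictly steeper than $\ell_1$.
So the pair of \cite{VRJ19,VRJ21} is a corner point of $R^*$, and formula
\eqref{eq:l1} does not extend below $M_1$. For $K=3$ the bounds of
\cite{Tian15} are stronger than Theorem~\ref{th:all}, and correspond to
$\kappa=1$. The theorem is therefore of interest for $K\ge4$.

For additive delivery, \eqref{eq:E3} holds with $\kappa=0$. Together with
Theorem~\ref{th:ach}, this gives a second exact result.

\begin{theorem}\label{th:add}
For the $(K,K)$ cache network with $K\ge3$, distinct requests and
$K-2\le M\le K$, the least rate with arbitrary placement and additive
delivery is the rate given in Theorem~\ref{th:lin}.
\end{theorem}

\section{A Lower Bound for File Symmetric Placement}
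Suppose now that the placement is linear and file symmetric, and symmetrize
the scheme as before. Define
\[
Q_k=\{x:(x,-x,0,\dots,0)\in\ker Z_k\},\qquad q=\dim Q_k.
\]
The number $q$ does not depend on $k$.

\begin{lemma}\label{lem:sym}
We have $q\le a$, and $u_m=u_1+(m-1)q$ for $1\le m\le N-1$. Moreover, for
$0\le j\le N-2$,
\[
\binom K2q\le g_j(R):=\binom{j+1}2+\binom{K-j}2R.
\]
\end{lemma}

\begin{proof}
By file symmetry, $\ker Z_k$ contains every library whose components lie in
$Q_k$ and sum to zero. Since $a$ is the dimension of the projection of
$\ker Z_k$ onto one file, we get $q\le a\le R$. This also settles $j=0$.

If $v\in\ker Z_k$, exchanging two components and subtracting shows that
$v_n-v_{n'}\in Q_k$. If in addition $v_N=0$, all components of $v$ lie in
$Q_k$. So for $2\le m\le N-1$, the projection of
$\ker Z_k\cap(V_1+\dots+V_m)$ onto file $m$ is exactly $Q_k$. Hence
$u_m-u_{m-1}=q$.

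Next we construct a scheme for the $(N-1,K-1)$ network. Given its files
$W_1,\dots,W_{N-1}$, set $W_N=-\sum_{n<N}W_n$. User $k<K$ stores the cosets
$W_n+Q_k$ for $n<N$. These determine $Z_k$, by the first sentence of the
proof. For a demand in which all $N-1$ files are requested, put $d_K=N$ and
send the broadcast of the original scheme. It has length at most $R$ and is
decoded correctly for every library. In the new scheme the parameters $a$ and
$u_m$ are $q$ and $mq$. For $1\le j\le N-2$, Lemma~\ref{lem:chain} gives
\[
\Big((K-1-j)j+\binom{j+1}2\Big)q\le\binom{j+1}2+\binom{K-j}2(R-q).
\]
The coefficients of $q$ add up to $\binom K2$.
\end{proof}

\begin{theorem}\label{th:sym}
Let $K\ge3$ and $(K+1)/2<N\le K$, with every file requested. Let $\sigma$ be
the largest integer $s\le N-2$ with $(K-s)(K-s+1)\ge2K$. For
$M\ge N(K-\sigma-1)/K$, the exact tradeoff under file symmetric linear
placement and arbitrary delivery is the polygonal line through
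\[
P_0,\ P_1,\ C_1,\ P_2,\ C_2,\ \dots,\ P_\sigma,\ C_\sigma,\ P_{\sigma+1}.
\]
For $N=K$ this range contains $[\sqrt{2K},K]$.
\end{theorem}

\begin{proof}
Achievability follows from Theorem~\ref{th:ach}, and the segment $P_0P_1$
meets the bound $R\ge1-M/N$. Fix $s\in[\sigma]$. Substituting
$u_m=u_1+(m-1)q$ into Lemma~\ref{lem:chain} gives
\[
Ku_1+\binom K2q+\binom{K-s+1}2(a-q)\le f_s(R):=\binom{s+1}2+\binom{K-s+1}2R.
\]
For $j\in\{s-1,s\}$ we then have
\begin{equation}\label{eq:sym}
K(N-M)\overset{(a)}{\le}Ku_1+K(a-q)+K(N-1)q
\overset{(b)}{\le}f_s(R)+\lambda\binom K2q
\overset{(c)}{\le}f_s(R)+\lambda g_j(R).
\end{equation}
Here $(a)$ is \eqref{eq:mem} with $m=N-1$. Step $(b)$ uses \eqref{eq:lam},
$a\ge q$ and $\binom{K-s+1}2\ge K$. Step $(c)$ is Lemma~\ref{lem:sym}.

At $P_i$, for $i\in\{s,s+1\}$, we have $f_s=i(K+1)/2$ and $g_{i-1}=i(K-1)/2$.
Thus $f_s+\lambda g_{i-1}=iN=K(N-M)$. At $C_s$ we have $f_s=s(K+2)/2$ and
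$g_{s-1}=g_s=sK/2$. Thus $f_s+\lambda g_j=s(KN-1)/(K-1)=K(N-M)$ for both
values of $j$. So \eqref{eq:sym} is tight on $P_sC_s$ when $j=s-1$, and on
$C_sP_{s+1}$ when $j=s$.

For $N=K$, the choice of $\sigma$ gives $(K-\sigma-1)(K-\sigma)<2K$. Hence
$K-\sigma-1<\sqrt{2K}$.
\end{proof}

\section{Conclusions}
For $K\ge3$ and $(K+1)/2<N\le K$, with every file requested, we determined
the rate memory tradeoff under linear placement for all $M\ge N(K-2)/K$. On
this range no scheme of any kind can improve on it by $6/(K(K-1)^3)$ or more.
Under file symmetric linear placement, memory sharing between the pairs of
\cite{MN} and \cite{Shao} was shown to be optimal in the $(K,K)$ network for
all $M\ge\sqrt{2K}$. Two questions remain open. The first is whether
Lemma~\ref{lem:lin} holds for nonlinear placement, which would give
$R^*=\ell_2$ on $[M_2,M_1]$. The second is whether file symmetry can be
removed from Theorem~\ref{th:sym} below $M_2$.

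\begin{thebibliography}{99}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of
caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867,
2014.
\bibitem{VRJ19} Vijith Kumar K P, B. K. Rai and T. Jacob, ``Fundamental
limits of coded caching: The memory rate pair $(K-1-1/K,1/(K-1))$,''
arXiv:1905.08471.
\bibitem{VRJ21} Vijith Kumar K P, B. K. Rai and T. Jacob, ``The exact rate
memory tradeoff for large caches with coded placement,'' arXiv:2101.09785.
\bibitem{Shao} S. Shao, J. G\'omez-Vilardeb\'o, K. Zhang and C. Tian, ``On
the fundamental limits of coded caching systems with restricted demand
types,'' arXiv:2006.16557.
\bibitem{WTP} K. Wan, D. Tuninetti and P. Piantanida, ``On the optimality of
uncoded cache placement,'' arXiv:1511.02256.
\bibitem{YMA18} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``The exact
rate-memory tradeoff for caching with uncoded prefetching,''
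arXiv:1609.07817.
\bibitem{CFL} Z. Chen, P. Fan and K. B. Letaief, ``Fundamental limits of
caching: Improved bounds for small buffer users,'' arXiv:1407.1935.
\bibitem{GV} J. G\'omez-Vilardeb\'o, ``Fundamental limits of caching:
Improved bounds with coded prefetching,'' arXiv:1612.09071.
\bibitem{Tian15} C. Tian, ``A note on the fundamental limits of coded
caching,'' arXiv:1503.00010.
\bibitem{Tian18} C. Tian, ``Symmetry, outer bounds, and code constructions: A
computer-aided investigation on the fundamental limits of caching,''
arXiv:1611.00024.
\bibitem{CX} D. Cao and Y. Xu, ``Characterizing linear memory-rate tradeoff
of coded caching: The $(N,K)=(3,3)$ case,'' arXiv:2005.05548.
\bibitem{HRSV} D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin,
``Inequalities for Shannon entropy and Kolmogorov complexity,''
\emph{J. Comput. Syst. Sci.}, vol.~60, no.~2, pp.~442--464, 2000.
\bibitem{YMA19} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr,
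``Characterizing the rate-memory tradeoff in cache networks within a factor
of 2,'' arXiv:1702.04563.
\end{thebibliography}
\end{document}
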